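\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf A Short Proof of the Data-Driven Output Synchronization
Theorem of Fattore and Valcher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper considers a network of unknown heterogeneous discrete-time LTI
agents whose outputs must track the output of a known exosystem. The exosystem
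is observable, has simple eigenvalues on the unit circle, and is the root of a
spanning tree of the communication digraph. Fattore and Valcher characterized
the noise-free input, state and output data from which their observer-based
protocol can be designed. We give a short proof of that theorem, under the same
assumptions, using only elementary linear algebra. Sufficiency rests on one
Pythagorean identity, which handles all the observers together without any
analysis of the Laplacian spectrum. Necessity follows by perturbing the state
equation, and then the output equation, in a direction that the data do not
see. The model-based theorem is a special case. An example shows why it matters
that the output matrices are unknown.
\end{abstract}

\section{Introduction}\label{sec.intro}

It has been known since the seventies that asymptotic tracking of an exosystem
comes down to two tasks: stabilizing the plant and solving a pair of linear
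matrix equations, the regulator equations \cite{Francis}. Su and Huang
\cite{SuHuang} carried this scheme over to multi-agent systems (MASs), by means
of a distributed observer that serves the agents with no access to the
exosystem.

When measurements take the place of the models, one controller has to work for
every system that could have produced them. This viewpoint, known as data
informativity, was developed for stabilization in \cite{vanWaarde}, for the
regulation of a single plant in \cite{Trentelman}, and for output
synchronization in \cite{Jiao}. The output matrices are known in both
\cite{Trentelman} and \cite{Jiao}. Fattore and Valcher \cite{FV} treat MASs in
which all the agent matrices are unknown, and only the exosystem output, or an
estimate of it, is transmitted. Their main result, \cite[Theorem 9]{FV}, gives
necessary and sufficient conditions for solvability from noise-free data. It
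applies to a known observable exosystem, with simple eigenvalues on the unit
circle, from which every agent can be reached in the communication graph.

The proof in \cite{FV} has several layers. To obtain the observers, it locates
the eigenvalues of a normalized Laplacian through Gershgorin's theorem and a
lemma of \cite{SuHuang}, reduces the exosystem to a single output, and invokes
the consensusability theorem of \cite{YouXie}. To obtain the feedback gains, it
imports \cite[Proposition 2]{Jiao} and parametrizes right inverses through full
rank factorizations. Leaders and followers are analyzed separately.

In this paper the theorem is proved in full without any of those results. The
simplifications, and the earlier ideas on which they build, are as follows:
\\
- We use the explicit observer gain of Tuna \cite{Tuna}. His convergence proof
estimates sums of products of projections. The shorter one by Li, Duan and Chen
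\cite[Theorem 2.2 and Proposition 1]{Li} relies on the spectrum of a stochastic
matrix, a triangularization of the network dynamics, and a Lyapunov identity
for each mode. We apply the underlying norm identity at each {\em node}, which
makes the first two steps unnecessary. What remains is the classical maximum
argument for diagonally dominant matrices \cite{Taussky}.
\\
- The necessity of the stabilization condition is proved in
\cite[Lemma 15]{vanWaarde} through a limit of spectral radii and a nilpotency
argument. Here one trace suffices. Trace bounds have served related purposes in
\cite{Shakouri} and in \cite[proof of Theorem 1]{Peregudin}, where a rank-one
perturbation shows that the state data have full row rank. We apply that device
to the whole data matrix.
\\
- A protocol that works for all compatible models yields a solution of the
regulator equations {\em for each model}, whereas the theorem requires one that
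is {\em common to all}. This passage is not discussed in \cite{FV}. For known
output matrices it can fail, and its study in \cite[Theorem 8]{Trentelman}
takes a case distinction and a spectral decomposition. In the present setting
we settle it by perturbing the output equation alone, since this does not move
the state trajectory.
\\
- Leaders and followers are covered by the same argument, and so are the
data-driven theorem and its model-based counterpart \cite[Theorem 1]{FV}.
\smallskip

{\bf Notation.} We write $[h,k]$ for $\{h,\dots,k\}$, and $\col(\cdot)$ for the
vertical stacking of vectors or matrices. All matrices are real, and blocks
with no rows or no columns, called {\em void}, are allowed. The symbol
$\|\cdot\|$ stands for the Euclidean norm on $\mathbb{C}^n$ and for the induced
matrix norm. The Moore-Penrose inverse of $Q$ is $Q^\dag$, so $Q^\dag Q$ is the
orthogonal projector whose kernel is $\ker Q$. A square matrix is {\em Schur}
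if its eigenvalues have modulus less than one, and $(A,B)$ is
{\em stabilizable} if $A+BQ$ is Schur for some $Q$.

\section{Output Synchronization: Problem Statement}\label{sec.problem}

We recall the set-up of \cite{FV}. The reference
$y_0(t)\in\mathbb{R}^p$ is produced by the exosystem
\begin{equation}\label{eq.exo}
x_0(t+1)=Sx_0(t),\qquad y_0(t)=Rx_0(t),
\end{equation}
with state $x_0(t)\in\mathbb{R}^{n_0}$.

\begin{assumption}\label{ass.S}
$S$ has $n_0$ distinct eigenvalues, each of modulus one.
\end{assumption}

\begin{assumption}\label{ass.obs}
The exosystem \eqref{eq.exo} is observable.
\end{assumption}

There are $N$ agents. Those in $[1,N_l]$, the {\em leaders}, measure $y_0$ and
are driven by it. The others are the {\em followers}. Agent $i$ has state
$x_i(t)\in\mathbb{R}^{n_i}$, input $u_i(t)\in\mathbb{R}^{m_i}$ and output
$y_i(t)\in\mathbb{R}^p$, and obeys
\begin{equation}\label{eq.agent}
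\begin{bmatrix}x_i(t+1)\\ y_i(t)\end{bmatrix}
=\underbrace{\begin{bmatrix}A_i&B_i&E_i\\ C_i&D_i&F_i\end{bmatrix}}_{\Theta_i}
\begin{bmatrix}x_i(t)\\ u_i(t)\\ R_ix_0(t)\end{bmatrix}.
\end{equation}
Here $R_i\doteq R$ for a leader, while $E_i$, $F_i$ and $R_i$ are void for a
follower. The tracking error is $e_i\doteq y_i-y_0$.

The communication digraph has weights $a_{ij}\ge0$, with $a_{ii}=0$, and it has
an edge from $j$ to $i$ iff $a_{ij}>0$. We set $d_i\doteq\sum_{j=1}^Na_{ij}$.
Adding a node $0$ for the exosystem, with an edge to each leader, gives the
digraph $\mathcal{G}_0$.

\begin{assumption}\label{ass.tree}
Node $0$ is the root of a directed spanning tree of $\mathcal{G}_0$.
\end{assumption}

Each agent keeps an estimate $z_i$ of $x_0$. A leader updates it by
\begin{equation}\label{eq.obsl}
z_i(t+1)=Sz_i(t)-L\big(y_0(t)-Rz_i(t)\big),
\end{equation}
and a follower by
\begin{align}
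z_i(t+1)=Sz_i(t)&+\frac{H}{1+d_i}\Big[\sum_{j\le N_l}a_{ij}
\big(y_0(t)-Rz_i(t)\big)\nonumber\\
&+\sum_{j>N_l}a_{ij}R\big(z_j(t)-z_i(t)\big)\Big].\label{eq.obsf}
\end{align}
In both cases the input is
\begin{equation}\label{eq.u}
u_i(t)=K_i\big(x_i(t)-\Pi_iz_i(t)\big)+\Gamma_iz_i(t).
\end{equation}
Equivalently, $u_i=K_ix_i+\tilde K_iz_i$, where
$\tilde K_i\doteq\Gamma_i-K_i\Pi_i$.

\begin{problem}\label{pb}
Find $L$, $H$ and $K_i,\Pi_i,\Gamma_i$, $i\in[1,N]$, for which the closed loop
\eqref{eq.agent}--\eqref{eq.u} has these properties:
\begin{itemize}
\item[a)] it is asymptotically stable when $x_0\equiv0$;
\item[b)] $e_i(t)\to0$ for every $i$, whatever the initial states of the
exosystem, the agents and the observers.
\end{itemize}
\end{problem}

Assumptions \ref{ass.S}--\ref{ass.tree} are in force from now on. By Assumption
\ref{ass.S}, the real Jordan form $\Omega^{-1}S\Omega$ consists of plane
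rotations and scalars $\pm1$. Passing to this basis for $x_0$ and the $z_i$
multiplies $R,R_i,\Pi_i,\Gamma_i$, and the unknowns $M_i$ below, by $\Omega$ on
the right, and $L,H$ by $\Omega^{-1}$ on the left. It does not affect
$y_0,x_i,u_i,y_i$. Hence {\em we take $S$ to be orthogonal}, at no cost in
generality. Then $\|\Delta S^t\|=\|\Delta\|$ for every matrix $\Delta$ with
$n_0$ columns, and so
\begin{equation}\label{eq.persist}
\lim_{t\to\infty}\Delta S^t=0\quad\Longrightarrow\quad\Delta=0 .
\end{equation}

\section{Model-Based Analysis}\label{sec.MB}

\subsection{Observer Dynamics}

Let $\delta_i\doteq z_i-x_0$. Put $\eta_i\doteq0$ for a leader, and
\begin{equation}\label{eq.eta}
\eta_i\doteq\frac{1}{1+d_i}\Big(\delta_i+\sum_{j>N_l}a_{ij}\delta_j\Big)
\end{equation}
for a follower. Subtracting \eqref{eq.exo} from \eqref{eq.obsl} and
\eqref{eq.obsf} gives
\begin{equation}\label{eq.delta}
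\delta_i(t+1)=S\delta_i(t)+
\begin{cases}
LR\,\delta_i(t),& i\le N_l,\\
HR\big(\eta_i(t)-\delta_i(t)\big),& i>N_l.
\end{cases}
\end{equation}
This linear system is autonomous and does not involve the agent models. We
stabilize it with the gain of \cite{Tuna}.

\begin{lemma}\label{lem.obs}
Under Assumptions \ref{ass.obs} and \ref{ass.tree}, with $S$ orthogonal, the
gains $H=-L=SR^\dag$ make \eqref{eq.delta} asymptotically stable.
\end{lemma}

\begin{proof}
With $P\doteq R^\dag R$, the eigenvalue equation of \eqref{eq.delta} is
\begin{equation}\label{eq.eig}
\mu\delta_i=S\big[(I-P)\delta_i+P\eta_i\big],\qquad i\in[1,N],
\end{equation}
where now $\delta_i\in\mathbb{C}^{n_0}$. We show that $|\mu|\ge1$ forces every
$\delta_i$ to vanish. Set $r_i\doteq\|P\delta_i\|$. Since $S$ preserves norms
and $P$ is an orthogonal projector, Pythagoras' theorem gives
\[
\|\delta_i\|^2\le\|\mu\delta_i\|^2=\|\delta_i\|^2-r_i^2+\|P\eta_i\|^2 ,
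\]
that is, $r_i\le\|P\eta_i\|$. For a leader this says that $r_i=0$. For a
follower, by \eqref{eq.eta} and the triangle inequality, it implies
\[
\sum_{j=1}^Na_{ij}(r_j-r_i)\ge0 .
\]
So, if $\max_jr_j$ is attained at a follower $i$, it is also attained at every
$j$ with $a_{ij}>0$. Moving back along the spanning tree we reach a leader, and
hence the maximum is zero. Thus $P\delta_i=P\eta_i=0$ for all $i$. It follows
that $R\delta_i=0$ and, by \eqref{eq.eig}, that $S\delta_i=\mu\delta_i$.
Observability yields $\delta_i=0$.
\end{proof}

\subsection{Agent Dynamics}

The regulator equations of agent $i$ can be written as
\begin{equation}\label{eq.reg}
\Theta_i\col(\Pi_i,\Gamma_i,R_i)=\col(\Pi_iS,R).
\end{equation}
They lead to tracking by the usual computation \cite{Francis,SuHuang}.

\begin{proposition}\label{prop.suff}
Let Assumptions \ref{ass.S}--\ref{ass.tree} hold. If, for every $i$, the matrix
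$A_i+B_iK_i$ is Schur and \eqref{eq.reg} holds, then $K_i,\Pi_i,\Gamma_i$ and
the gains of Lemma \ref{lem.obs} solve Problem \ref{pb}.
\end{proposition}

\begin{proof}
Let $\varepsilon_i\doteq x_i-\Pi_ix_0$, so that
$u_i=\Gamma_ix_0+K_i\varepsilon_i+\tilde K_i\delta_i$. Multiply \eqref{eq.reg}
by $x_0(t)$ and subtract it from \eqref{eq.agent}:
\begin{align*}
\varepsilon_i(t+1)&=(A_i+B_iK_i)\varepsilon_i(t)+B_i\tilde K_i\delta_i(t),\\
e_i(t)&=(C_i+D_iK_i)\varepsilon_i(t)+D_i\tilde K_i\delta_i(t).
\end{align*}
By Lemma \ref{lem.obs}, the $\delta_i$ and $\varepsilon_i$ jointly obey a block
triangular system with Schur diagonal blocks. This gives b). It also gives a),
because $(\delta_i,\varepsilon_i)=(z_i,x_i)$ when $x_0\equiv0$.
\end{proof}

\section{Data-Driven Approach}\label{sec.DD}

\begin{assumption}\label{ass.DD}
The designer knows $S$ and $R$, but none of the entries of
$\Theta_1,\dots,\Theta_N$.
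\end{assumption}

A noise-free experiment has been recorded. The columns of
$Y_0^p,U_i^p,X_i^p,Y_i^p$ are the samples of $y_0,u_i,x_i,y_i$ at times
$0,\dots,T-1$, and the columns of $X_i^f$ are the samples of $x_i$ at times
$1,\dots,T$. Let $V_i\doteq Y_0^p$ for a leader, let $V_i$ be void for a
follower, and define
\[
Z_i\doteq\begin{bmatrix}X_i^p\\ U_i^p\\ V_i\end{bmatrix},\qquad
\Psi_i\doteq\begin{bmatrix}X_i^p\\ V_i\end{bmatrix},\qquad
J_i\doteq\begin{bmatrix}I_{n_i}\\ 0\end{bmatrix},
\]
where $J_i$ has as many rows as $\Psi_i$. The models compatible with the data
form the set
\begin{equation}\label{eq.Sigma}
\Sigma_i\doteq\big\{\Theta_i:\ \Theta_iZ_i=\col(X_i^f,Y_i^p)\big\},
\end{equation}
which contains the true model. Solvability is understood in the informativity
sense of \cite{vanWaarde}.

\begin{definition}\label{def.solv}
Problem \ref{pb} is {\em solvable from the data} if a single choice of $L$, $H$
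and $K_i,\Pi_i,\Gamma_i$, $i\in[1,N]$, solves it for all
$(\Theta_1,\dots,\Theta_N)\in\Sigma_1\times\dots\times\Sigma_N$.
\end{definition}

\subsection{Necessary Conditions}

Call a real row vector $w$ {\em unseen} by agent $i$ if $wZ_i=0$. We use two
immediate facts. First, adding multiples of an unseen vector to the rows of a
compatible model gives a compatible model. Second, a matrix annihilated by all
unseen vectors has its columns in the image of $Z_i$.

\begin{proposition}\label{prop.nec}
Let Assumptions \ref{ass.S}--\ref{ass.DD} hold. If Problem \ref{pb} is solvable
from the data, then for every $i$ there are matrices $G_i$ and $M_i$ such that
\begin{gather}
\Psi_iG_i=J_i,\qquad X_i^fG_i\ \text{is Schur},\label{eq.G}\\
X_i^fM_i=X_i^pM_iS,\quad Y_i^pM_i=R,\quad V_iM_i=R_i.\label{eq.M}
\end{gather}
\end{proposition}

\begin{proof}
Fix a protocol as in Definition \ref{def.solv} and a compatible model for each
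agent. We perturb only the model of agent $i$, and omit the index $i$, except
in $R_i$. Start all the observers at $z_j(0)=x_0(0)$. By \eqref{eq.delta},
$z\equiv x_0$ regardless of $L$ and $H$, so that $u=Kx+\tilde Kx_0$ and
\begin{equation}\label{eq.cl}
x(t+1)=\Phi x(t)+(B\tilde K+ER_i)x_0(t),
\end{equation}
where $\Phi\doteq A+BK$. By a), $\Phi$ is Schur for every compatible model.

{\em Perturbing the state equation.} Let $w$ be unseen, and set
$q\doteq w\col(I,K,0)$. For $s\in\mathbb{R}$, adding $s\,q^\top w$ to
$[A\ B\ E]$ adds $s\,q^\top q$ to $\Phi$, and hence $s\|q\|^2$ to its trace.
The trace of an $n\times n$ Schur matrix has modulus less than $n$, so $q=0$.
Therefore $\col(I,K,0)=ZG$ for some $G$. Then $\Psi G=J$ and
$X^fG=[A\ B\ E]ZG=\Phi$, which proves \eqref{eq.G}.

{\em Perturbing the output equation.} Now keep $[A\ B\ E]$ fixed. If
$\Delta S=\Phi\Delta$, then $\Delta S^t=\Phi^t\Delta\to0$, and $\Delta=0$ by
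\eqref{eq.persist}. The linear map $\Delta\mapsto\Delta S-\Phi\Delta$ is thus a
bijection of $\mathbb{R}^{n\times n_0}$, and some $\bar\Pi$ satisfies
\begin{equation}\label{eq.syl}
\bar\Pi S=\Phi\bar\Pi+B\tilde K+ER_i=[A\ B\ E]\,\Xi,
\end{equation}
where $\Xi\doteq\col(\bar\Pi,K\bar\Pi+\tilde K,R_i)$. For every $x_0(0)$, the
sequence $x(t)=\bar\Pi x_0(t)$ solves \eqref{eq.cl}, and along it
\[
e(t)=\big([C\ D\ F]\,\Xi-R\big)S^tx_0(0).
\]
By b) and \eqref{eq.persist}, $[C\ D\ F]\,\Xi=R$. Since $\Xi$ does not depend
on $[C\ D\ F]$, this equality also holds after an unseen $w$ is added to a row
of $[C\ D\ F]$. Hence $w\Xi=0$, and $\Xi=ZM$ for some $M$. In particular,
$X^pM=\bar\Pi$ and $VM=R_i$. Finally, by \eqref{eq.Sigma} and \eqref{eq.syl},
\[
\col(X^f,Y^p)M=\Theta\,\Xi=\col(\bar\Pi S,R),
\]
which proves \eqref{eq.M}.
\end{proof}

\subsection{Data-Driven Solution}

We can now prove \cite[Theorem 9]{FV}, which is the equivalence of 1) and 3)
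below. Statement 2) is the form in which solvability is analyzed in \cite{FV}.
We include it so that both readings of the theorem are covered.

\begin{theorem}\label{th.main}
For the exosystem \eqref{eq.exo} and the agents \eqref{eq.agent}, with
noise-free data and under Assumptions \ref{ass.S}--\ref{ass.DD}, statements
1)--3) are equivalent.
\begin{itemize}
\item[1)] Problem \ref{pb} is solvable from the data.
\item[2)] For every $i$ there are $K_i,\Pi_i,\Gamma_i$ such that, for all
$\Theta_i\in\Sigma_i$, the matrix $A_i+B_iK_i$ is Schur and \eqref{eq.reg}
holds.
\item[3)] For every leader $i$:
\begin{itemize}
\item[ia)] $\rank\Psi_i=n_i+\rank Y_0^p$;
\item[ib)] $\big(X_i^f\Psi_i^\dag J_i,\ X_i^f(I_T-\Psi_i^\dag\Psi_i)\big)$ is
stabilizable;
\item[ic)] some $M_i$ satisfies $X_i^fM_i=X_i^pM_iS$ and
$Y_i^pM_i=Y_0^pM_i=R$.
\end{itemize}
For every follower $i$:
\begin{itemize}
\item[iia)] $\rank X_i^p=n_i$;
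\item[iib)] $\big(X_i^f(X_i^p)^\dag,\ X_i^f(I_T-(X_i^p)^\dag X_i^p)\big)$ is
stabilizable;
\item[iic)] some $M_i$ satisfies $X_i^fM_i=X_i^pM_iS$ and $Y_i^pM_i=R$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
For a follower, $\Psi_i=X_i^p$ and $J_i=I_{n_i}$. So, by Lemma \ref{lem.lin} in
the Appendix, 3) says exactly that \eqref{eq.G} and \eqref{eq.M} have solutions
for every $i$.

$1)\Rightarrow3)$ This is Proposition \ref{prop.nec}.

$3)\Rightarrow2)$ Take such solutions and set
\begin{equation}\label{eq.gains}
K_i\doteq U_i^pG_i,\quad \Pi_i\doteq X_i^pM_i,\quad \Gamma_i\doteq U_i^pM_i.
\end{equation}
Then $Z_iG_i=\col(I,K_i,0)$ and $Z_iM_i=\col(\Pi_i,\Gamma_i,R_i)$. For any
$\Theta_i\in\Sigma_i$, multiplying the equation in \eqref{eq.Sigma} by $G_i$
gives $A_i+B_iK_i=X_i^fG_i$, which is Schur. Multiplying it by $M_i$ gives
\eqref{eq.reg}.

$2)\Rightarrow1)$ This is Proposition \ref{prop.suff}, since the gains of Lemma
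\ref{lem.obs} do not depend on the agent models.
\end{proof}

\begin{remark}
The proof requires only that each $\Sigma_i$ be nonempty, and not that the data
columns be consecutive samples. For a known model $\Theta_i$ we may therefore
take $Z_i=I$ and $\col(X_i^f,Y_i^p)=\Theta_i$. Then $\Sigma_i=\{\Theta_i\}$,
and $1)\Leftrightarrow2)$ becomes \cite[Theorem 1]{FV}: under Assumptions
\ref{ass.S}--\ref{ass.tree}, Problem \ref{pb} has a solution iff, for every
$i$, the pair $(A_i,B_i)$ is stabilizable and \eqref{eq.reg} has a solution.
\end{remark}

The freedom to perturb the output equation cannot be dispensed with, as the
next example shows.

\begin{example}
Let $S=R=1$, and consider a scalar follower with data
$X_i^p=[1\ 0\ \cdots\ 0]$ and $U_i^p=X_i^f=Y_i^p=0$. Its compatible models are
\[
x_i(t+1)=\beta u_i(t),\qquad y_i(t)=\gamma u_i(t),
\]
with $\beta,\gamma\in\mathbb{R}$ arbitrary. Conditions iia) and iib) hold but
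iic) fails, so Problem \ref{pb} is not solvable from the data.

Suppose instead that $\gamma=1$ were known beforehand. With the observers of
Lemma \ref{lem.obs}, the input $u_i=z_i$ would give this agent internal
stability and $e_i=\delta_i\to0$ for every $\beta$. Yet \eqref{eq.reg} forces
$\Gamma_i=1$ and $\Pi_i=\beta$, so the models would share no solution of the
regulator equations. This is the phenomenon described by the first alternative
of \cite[Theorem 8]{Trentelman}.
\end{example}

\section{Conclusions}\label{sec.concl}

We have given a self-contained proof of the solvability conditions of
\cite{FV}, for noise-free data and under the original assumptions on the
exosystem and the graph. A norm identity and a maximum argument establish the
convergence of all the observers, and two perturbations of a compatible model
produce the conditions on the data. When those conditions hold, a protocol is
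given by \eqref{eq.gains} together with $H=-L=SR^\dag$, the latter computed in
a basis that makes $S$ orthogonal. None of these matrices depends on the graph
weights.

\section*{Appendix}

The following lemma amounts to the standard description of the solutions of a
linear matrix equation \cite{Penrose}. It takes the place of
\cite[Proposition 4 and Lemma 13]{FV}.

\begin{lemma}\label{lem.lin}
Let $X^p,X^f\in\mathbb{R}^{n\times T}$ and $V\in\mathbb{R}^{k\times T}$, with
$k\ge0$. Set $\Psi\doteq\col(X^p,V)$ and $J\doteq\col(I_n,0)$. There is a
matrix $G$ with $\Psi G=J$ and $X^fG$ Schur iff $\rank\Psi=n+\rank V$ and
$\big(X^f\Psi^\dag J,\ X^f(I_T-\Psi^\dag\Psi)\big)$ is stabilizable.
\end{lemma}

\begin{proof}
The equation $\Psi G=J$ is solvable iff $X^p$ maps $\ker V$ onto
$\mathbb{R}^n$. The restriction of $X^p$ to $\ker V$ has kernel $\ker\Psi$, and
hence rank equal to $\rank\Psi-\rank V$. So solvability is equivalent to the
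rank condition. When it holds, $\Psi^\dag J$ is one solution. Since
$I_T-\Psi^\dag\Psi$ projects onto $\ker\Psi$, the solutions are exactly the
matrices
\[
G=\Psi^\dag J+(I_T-\Psi^\dag\Psi)Q,\qquad Q\in\mathbb{R}^{T\times n}.
\]
By definition, the stated pair is stabilizable iff $X^fG$ is Schur for one of
them.
\end{proof}

\end{document}
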